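\documentclass[12pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\so}{\mathfrak{o}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\csch}{csch}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\sloppy
\title{Exact Minimax Rules for Individualised Treatment Choice with Mean Square Regret and Partial Identification}
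\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a planner who assigns a binary treatment to $J$ groups with partially identified effects, and who minimises the worst-case mean square of population regret. \citet{KLQ23} solved the case of one group, one Gaussian signal and an identified interval of known width. We allow every group a multivariate signal and a convex, centrosymmetric parameter space. We find the unique finite-sample minimax rule when $J=1$, and for every $J$ when the sampling error of each group, relative to the total uncertainty in the population, is below an absolute constant. The rule is a logistic function of each group's t-statistic, stretched according to the posterior regret in the other groups and then truncated. With two or more groups it pools independent evidence and is no longer always fractional.
\end{abstract}

\section{Introduction}

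A planner who acts on experimental evidence can often treat different regions, schools or demographic cells differently. The theory of statistical treatment choice \citep{Manski04} ranks such plans by their regret, the welfare lost relative to the best plan. Most of the literature works with the mean of regret. \citet{KLQ22} propose its mean square, which also penalises the sampling variance of welfare and expresses regret aversion in the sense of \citet{Hayashi08}.

\citet{KLQ23} bring this criterion to partial identification. Their planner observes one Gaussian estimate, knows that the target effect lies within a given distance of its mean, and picks one treatment fraction for everybody. Their Theorem 3.1 states that a logistic function of the t-statistic is minimax. They conjecture that the analysis extends to the multivariate signals of \citet{Yata21}, and they leave individualised treatment choice as an open problem.

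\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Setting & mean regret & mean square regret\\
\midrule
one group, scalar signal & \citet{Stoye12} & \citet{KLQ23}\\
one group, multivariate signal & \citet{Yata21} & \textbf{this paper}\\
several groups & solved group by group & \textbf{this paper}\\
\bottomrule
\end{tabular}
\caption{Exact minimax rules under partial identification}\label{tab:1}
\end{table}

We take up both questions; see Table \ref{tab:1}. The second is the harder one. Mean regret is additive over groups, so unrelated groups can be handled one at a time. The square of population regret is not additive. A mistake in one group costs more when mistakes elsewhere are likely, and this ties the decisions together even when the data are independent.

Our main result is that the unique minimax rule treats the fraction
\begin{equation}\label{eq:intro}
\frac12+\frac12\clip\left\{\left(1+\frac{\Lambda_{-j}}{c_j^*}\right)\tanh(a_j^*\hat t_j)\right\}
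\end{equation}
of group $j$, where $\clip$ truncates to $[-1,1]$. Here $\hat t_j$ is a t-statistic for the group, and the constants $a_j^*,c_j^*$ come from a finite-dimensional maximisation. The term $\Lambda_{-j}$ is twice the posterior expected regret in the other groups under the least favorable prior, and it is found by solving one monotone scalar equation. For $J=1$ we have $\Lambda_{-j}=0$, the rule is logistic, and no further condition is needed. This confirms the conjecture on multivariate signals. For $J\ge2$ we require a ratio $\eta$, which compares the largest sampling error of a group with the total uncertainty, to be at most an absolute constant $\eta_0$. The condition holds with sufficiently many comparable groups, whatever the widths of the identified sets. It also holds for a fixed number of partially identified groups once the samples are large enough. Under it, optimality is exact. We do not compute $\eta_0$, and we do not settle the case $J\geq 2$, $\eta>\eta_0$.

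Two familiar conclusions change when there are several groups. First, the rule of \citet{KLQ23} is always fractional, whereas \eqref{eq:intro} treats all or none of a group when its evidence is strong. Second, under mean regret it is minimax to ignore the data of unrelated groups \citep{Stoye09}, whereas here it is not. There is also a link between the two criteria. With wide identified sets, mean regret has infinitely many minimax rules, and \citet{MQS26a} single out a piecewise linear one because it randomizes least. That rule is the limit of \eqref{eq:intro} as $\eta\to0$, under the least favorable prior.

We guess the rule from a hardest subproblem, following \citet{Donoho94}, \citet{Yata21} and \citet{KLQ23}. Our subproblems are the vertex sets of rectangles, in the spirit of \citet{DLM90}. The new work is the verification. With one group, risk is log-concave in Nature's choice. With several, Nature can move the signal of one group in order to distort the rule applied to another. We prove an inequality showing that such moves never pay to first order. We then show that the exact risk is concave near the least favorable point, uniformly in the number of groups.

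Fractional rules under partial identification go back to \citet{Manski07} and his earlier work. \citet{IK21} study the aggregation of several signals, and \citet{MQS26b} solve limit problems without centrosymmetry; both use mean regret. Work on policy learning, such as \citet{KT18} and \citet{AW21}, gives rates for individualised rules rather than exact solutions. \citet{KLQ22} note that their rule can be applied cell by cell if the nonlinear risks of the cells are added, and \citet{KLQ25} square regret within cells to capture aversion to inequality. We square the regret of the whole population. This keeps the original meaning of the criterion as squared mean regret plus the variance of welfare.

Section \ref{sec:setup} describes the model, Section \ref{sec:main} derives the rule, and Section \ref{sec:conc} concludes. The proofs are in two appendices.

\section{Setup}\label{sec:setup}

The target population consists of groups $j=1,\dots,J$ with known shares $p_j>0$. The average treatment effect in group $j$ is $\theta_{t,j}\in\mathbb R$. The planner observes independent finite-dimensional vectors
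\[
\hat\theta_{e,j}\sim N(\theta_{e,j},\Sigma_j),\qquad j=1,\dots,J,
\]
with $\Sigma_j$ known and positive definite. Write $\langle x,y\rangle_j=x'\Sigma_j^{-1}y$, and let $\|\cdot\|_j$ be the associated norm. The pair $(\theta_{e,j},\theta_{t,j})$ lies in a known, nonempty, closed and convex set $\Theta_j=-\Theta_j$. The parameter space is $\Theta=\prod_j\Theta_j$. The modulus of continuity of group $j$ is
\[
\omega_j(x):=\sup\{\theta_{t,j}:(\theta_{e,j},\theta_{t,j})\in\Theta_j,\ \|\theta_{e,j}\|_j\le x\},\qquad x\ge0.
\]
We assume that it is finite and not constant. The supremum is then attained, and $\omega_j$ is nonnegative, nondecreasing, concave and continuous. Let $\sigma_j:=\omega_j'(0+)\in(0,\infty]$ and
\begin{equation}\label{eq:eta}
\eta:=\frac{\max_jp_j\sigma_j}{\sum_jp_j\omega_j(1)}.
\end{equation}

\begin{example}[Intervals of known width]\label{ex:int}
Let $\hat\theta_{e,j}$ be a scalar with standard deviation $\sigma_j$, and let $\Theta_j=\{|\theta_{t,j}-\theta_{e,j}|\le k_j\}$ with $k_j\ge0$. Then $\omega_j(x)=\sigma_jx+k_j$ and $\eta=\max_jp_j\sigma_j/\sum_jp_j(\sigma_j+k_j)$. For identical groups, $\eta=1/\{J(1+k/\sigma)\}$. The model of \citet{KLQ23} is the case $J=1$.
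\end{example}

\begin{rem}
The width of the identified set may be unknown. If several studies $s$ are available for a group and $|\theta_t-\theta_{e,s}|\le k_s$ for each, as in \citet{IK21}, then the identified set is an intersection of intervals with unknown centers. In that case $\sigma_j$ is at most the standard error of a study with the smallest $k_s$.
\end{rem}

A rule $\hat\delta=(\hat\delta_1,\dots,\hat\delta_J)$ is a measurable map from all the data to $[0,1]^J$, where $\hat\delta_j$ is the treated fraction of group $j$. Its regret and mean square regret are
\[
Reg(\hat\delta,\theta):=\sum_jp_j\theta_{t,j}\bigl(\one\{\theta_{t,j}\ge0\}-\hat\delta_j\bigr),\qquad R_{sq}(\hat\delta,\theta):=\E_\theta\bigl[Reg(\hat\delta,\theta)^2\bigr].
\]
We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

\section{Minimax optimal rules}\label{sec:main}

\begin{defn}
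A rule is minimax optimal if it minimises $\sup_{\theta\in\Theta}R_{sq}(\hat\delta,\theta)$ over all rules. It is unique if every minimax optimal rule equals it almost everywhere.
\end{defn}

We first solve a problem in which only the signs of the effects are unknown. We then embed it in $\Theta$ and choose the hardest embedding.

\subsection{A stylized problem with unknown signs}

\begin{example}[Unknown signs]\label{ex:sign}
Fix $a,c\in[0,\infty)^J$. Let $\epsilon$ be uniform on $\{-1,1\}^J$ and, given $\epsilon$, let $Y_j\sim N(\epsilon_ja_j,1)$ independently. Define
\[
B(a,c):=\min_{u:\,\mathbb R^J\to[-1,1]^J}\E\Bigl[\Bigl(\sum_jc_j\{1-\epsilon_ju_j(Y)\}\Bigr)^2\Bigr].
\]
\end{example}

Suppose that all $c_j>0$. Put $C=\sum_jc_j$, $z_j=a_jy_j$ and $m_j=\tanh z_j$. For $\lambda>0$ let
\[
u_j(y_j,\lambda):=\clip\Bigl(\frac{\lambda\sinh 2z_j}{2c_j}\Bigr),\qquad h_j(y_j,\lambda):=c_jm_ju_j=\min\{\lambda\sinh^2z_j,\ c_j|m_j|\}.
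\]
Let $\Lambda=\Lambda(y)$ be the unique root in $(0,C]$ of
\begin{equation}\label{eq:root}
\lambda+\sum_jh_j(y_j,\lambda)=C.
\end{equation}
Finally, set $U_j(y):=u_j(y_j,\Lambda(y))$ and $\Lambda_{-j}:=\sum_{l\ne j}c_l(1-m_lU_l)$. By \eqref{eq:root}, $\Lambda=\sum_lc_l(1-m_lU_l)$.

\begin{lem}[Bayes rule of the stylized problem]\label{lem:1}\quad
\begin{itemize}
\item[(i)] $U$ is the almost everywhere unique minimiser in Example \ref{ex:sign}.
\item[(ii)] $U_j=\clip\{(1+\Lambda_{-j}/c_j)m_j\}$, and so $|m_j|\le|U_j|\le C|m_j|/c_j$. The function $U_j$ is odd and nondecreasing in $y_j$, and even in every other coordinate.
\item[(iii)] $\Lambda\ge\sum_jc_j(1-|m_j|)\ge\sum_jc_je^{-2|z_j|}$. As a function of $y_j$, $\Lambda$ is even, Lipschitz and nonincreasing in $|y_j|$. It varies by at most $c_j$, and $|\partial_j\Lambda|\le2a_jc_j\sech^2z_j$ almost everywhere.
\end{itemize}
\end{lem}
\begin{proof}Given in Appendix \ref{app:A}.\end{proof}

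\begin{rem}
The quantity $m_j$ is the posterior mean of $\epsilon_j$. A planner with one group sets $U_j=m_j$, which is probability matching. When other groups contribute regret as well, the variance created by group $j$ matters less relative to the mean. The planner then responds more sharply to its evidence.
\end{rem}

\subsection{Rectangular subproblem}

Choose points $\vartheta_j=(\vartheta_{e,j},\vartheta_{t,j})\in\Theta_j$ with $a_j:=\|\vartheta_{e,j}\|_j>0$ and $c_j:=p_j\vartheta_{t,j}>0$. The associated \emph{rectangular subproblem} restricts Nature to the $2^J$ vertices $(\epsilon_1\vartheta_1,\dots,\epsilon_J\vartheta_J)$. Define the statistics
\begin{equation}\label{eq:t}
\hat t_j:=\langle\vartheta_{e,j},\hat\theta_{e,j}\rangle_j/a_j,
\end{equation}
which have unit variance.

\begin{lem}[Minimax rule of a rectangular subproblem]\label{lem:2}
The unique minimax rule of the subproblem is $\hat\delta_j=\{1+U_j(\hat t)\}/2$. Its mean square regret is $B(a,c)/4$ at every vertex.
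\end{lem}
\begin{proof}Given in Appendix \ref{app:A}.\end{proof}

\subsection{Hardest rectangular subproblem}

For a given $a_j$, the largest feasible $c_j$ is $p_j\omega_j(a_j)$. We therefore let
\begin{equation}\label{eq:astar}
a^*\in\arg\max_{a\in[0,2]^J}B\bigl(a,(p_j\omega_j(a_j))_{j\le J}\bigr),\qquad c_j^*:=p_j\omega_j(a_j^*),
\end{equation}
and let $\vartheta_j^*\in\Theta_j$ attain $\omega_j(a_j^*)$.

One more definition is needed to describe $a^*$. Given $a\in(0,2]^J$, $w_j>0$ and $\kappa_j\ge0$, construct $U$ from $a$ and $c_j=w_j(a_j+\kappa_j)$, and put
\begin{equation}\label{eq:R}
\ell_j:=1-U_j(Y),\qquad S_\mu:=\sum_jw_j(\mu_j+\kappa_j)\ell_j,\qquad R(\mu):=\E_\mu[S_\mu^2],
\end{equation}
where $Y\sim N(\mu,I_J)$ under $\E_\mu$. We call $(a,w,\kappa)$ \emph{stationary} if $\partial_jR(a)\ge0$ for every $j$, with equality whenever $a_j<2$.

\begin{lem}[The hardest rectangular subproblem]\label{lem:3}\quad
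\begin{itemize}
\item[(i)] A maximiser $a^*$ exists, and $\|\vartheta^*_{e,j}\|_j=a_j^*>0$ and $c_j^*>0$ for all $j$.
\item[(ii)] There are $w_j\in(0,p_j\sigma_j]$ and $\kappa_j\ge0$ such that $(a^*,w,\kappa)$ is stationary, $c_j^*=w_j(a_j^*+\kappa_j)$, $p_j\omega_j(1)\le w_j(1+\kappa_j)$, and
\begin{equation}\label{eq:support}
p_j\theta_{t,j}\le w_j\bigl(\langle\vartheta^*_{e,j},\theta_{e,j}\rangle_j/a_j^*+\kappa_j\bigr)\quad\text{on }\Theta_j.
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}Given in Appendix \ref{app:A}.\end{proof}

Let $\hat\delta^*$ be the rule of Lemma \ref{lem:2} for the points $\vartheta_j^*$. By Lemma \ref{lem:1}(ii), it is the rule \eqref{eq:intro}.

\begin{thm}\label{thm:main}
There is an absolute constant $\eta_0>0$ with the following property. If $J=1$ or $\eta\le\eta_0$, then $\hat\delta^*$ is the unique minimax optimal rule for the problem of Section \ref{sec:setup}. The minimax mean square regret is $B(a^*,c^*)/4$, and the uniform distribution on the points $(\pm\vartheta_1^*,\dots,\pm\vartheta_J^*)$ is least favorable.
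\end{thm}
\begin{proof}Given in Appendix \ref{app:A}.\end{proof}

The constant $\eta_0$ does not depend on $J$, the shares, the covariance matrices or the sets $\Theta_j$. In particular, point-identified groups may be mixed with groups whose identified sets are arbitrarily wide.

\begin{cor}\label{cor:1}\quad
\begin{itemize}
\item[(i)] Let $J\ge2$. Under every $\theta$, each of the events $\hat\delta_j^*=0$ and $\hat\delta_j^*=1$ has positive probability. As long as $0<|\hat\delta_j^*-\frac12|<\frac12$, this distance is strictly decreasing in $|\hat t_i|$ for every $i\ne j$.
\item[(ii)] Take a sequence of problems as in Example \ref{ex:int} with $\eta\to0$, and a group with $k_j/\sigma_j\to\varkappa<\infty$. Under the least favorable prior, $\hat\delta_j^*-\delta_\varkappa(\hat\theta_{e,j}/\sigma_j)\to0$ in probability, where
\[
\delta_\varkappa(y)=\begin{cases}\one\{y\ge0\},&\varkappa\le\sqrt{\pi/2},\\ \frac12+\frac12\clip(y/b),&\varkappa>\sqrt{\pi/2},\end{cases}
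\]
and $b$ is the positive solution of $b=\varkappa\{2\Phi(b)-1\}$.
\item[(iii)] For identical groups with $k=0$ in Example \ref{ex:int}, the minimax mean square regret tends to $\sigma^2\{\max_{x\ge0}x\Phi(-x)\}^2\approx0.029\sigma^2$ as $J\to\infty$.
\end{itemize}
\end{cor}
\begin{proof}Given in Appendix \ref{app:A}.\end{proof}

\begin{rem}[Comparison with \citealt{KLQ23}]
For $J=1$ the rule is $e^{2a^*\hat t}/(e^{2a^*\hat t}+1)$. Theorem \ref{thm:main} therefore contains their theorem, adds uniqueness, and extends it to multivariate signals. For $J\ge2$ and $\eta\le\eta_0$, applying their rule to each group separately is never minimax, by uniqueness and Corollary \ref{cor:1}(i). The loss need not be small. With identical groups and $k=0$, their rule has mean regret of about $0.21\sigma$ when every effect equals $\sigma$, according to the simulation in \citet[Figure 1.1]{KLQ22}. Its mean square regret is at least the square of this number, roughly $1.5$ times the limit in Corollary \ref{cor:1}(iii).
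\end{rem}

\begin{rem}[Comparison with mean regret]
The cutoff $\sqrt{\pi/2}$ is that of \citet{Stoye12}. Above it, both his probit rule and the piecewise linear rule $\delta_\varkappa$ of \citet{MQS26a} are minimax for mean regret. Corollary \ref{cor:1}(ii) gives a reason to prefer the second that does not rest on a dislike of randomization. The variance of population welfare becomes small as groups multiply, but it still breaks the tie.
\end{rem}

\section{Conclusion}\label{sec:conc}

We have derived an exact minimax rule for individualised treatment choice under mean square regret and partial identification. With one group it is logistic in a linear index of the signals. With several groups, none of which has a dominant sampling error, it is stretched and truncated by a factor that pools the evidence of all groups. Our proof yields $\eta_0$ by compactness, so it gives no numerical value. We know of no example in which the conclusion fails for larger $\eta$. Removing the condition, and allowing restrictions or correlation across groups, remain open.

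\appendix

\section{Proofs of main results}\label{app:A}

\subsection*{Proof of Lemma \ref{lem:1}}

Given $Y=y$, the signs are independent with means $m_j$. The posterior loss of $u\in[-1,1]^J$ is therefore
\begin{equation}\label{eq:post}
\Bigl(\sum_jc_j(1-m_ju_j)\Bigr)^2+\sum_jc_j^2(1-m_j^2)u_j^2,
\end{equation}
which is strictly convex. Since $m_j/(1-m_j^2)=\frac12\sinh2z_j$, the Kuhn--Tucker conditions say that $u_j=u_j(y_j,\lambda)$ with $\lambda=\sum_lc_l(1-m_lu_l)$. This is \eqref{eq:root}, and (i) follows.

With the other coordinates at their optimum, \eqref{eq:post} equals $c_j^2u_j^2-2c_j(c_j+\Lambda_{-j})m_ju_j$ plus a constant. This gives the formula in (ii). The symmetries are immediate. Raising $|y_j|$ raises $h_j$ and lowers $\Lambda$. It therefore lowers $|U_l|$ for $l\neq j$ and raises $\Lambda_{-j}$, so $U_j$ is nondecreasing in $y_j$.

The lower bounds in (iii) and the bound on the variation follow from $0\le h_j\le c_j|m_j|$ and $1-\tanh x\ge e^{-2x}$ for $x\geq0$. Next, \eqref{eq:root} gives
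\[
\Lambda=\max_{\mathcal A\subseteq\{1,\dots,J\}}\frac{C-\sum_{l\notin\mathcal A}c_l|m_l|}{1+\sum_{l\in\mathcal A}\sinh^2z_l},
\]
and the maximum is attained at $\mathcal A=\{l:|U_l|<1\}$. So $\Lambda$ is locally Lipschitz, and wherever $\partial_j\Lambda$ exists it is the derivative of that ratio. If $j\notin\mathcal A$, its absolute value is at most $a_jc_j\sech^2z_j$. If $j\in\mathcal A$, it is at most $a_j\Lambda|\sinh2z_j|/\cosh^2z_j\le2a_jc_j\sech^2z_j$. \qed

\subsection*{Proof of Lemma \ref{lem:2}}

At a vertex, $\hat t_j\sim N(\epsilon_ja_j,1)$ and $2Reg=\sum_jc_j\{1-\epsilon_j(2\hat\delta_j-1)\}$. The likelihood ratio for $\epsilon_j$ is $e^{2a_j\hat t_j}$. Under the uniform prior, the posterior loss is thus one quarter of \eqref{eq:post} at $y=\hat t$, and the stated rule is the unique Bayes rule. By the symmetries in Lemma \ref{lem:1}(ii), its risk is the same at all vertices. Any rule whose maximal risk is at most $B(a,c)/4$ is then Bayes, and so coincides with it. \qed

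\subsection*{Proof of Lemma \ref{lem:3}}

The objective in Example \ref{ex:sign} has first and second derivatives in $(a,c)$ that are locally bounded, uniformly in $u$. Hence $B$ is continuous and $a^*$ exists. Where all $c_j>0$, the minimiser $U$ is pointwise continuous in $(a,c)$. There $B$ is differentiable by the envelope theorem, and by symmetry
\begin{equation}\label{eq:env}
\partial_{a_j}B=\E_a[(Y_j-a_j)S^2],\qquad\partial_{c_j}B=2\E_a[S\ell_j]>0,\qquad S:=\sum_lc_l\ell_l.
\end{equation}

Suppose $c_j^*=0$. Since $\omega_j>0$ on $(0,\infty)$, we have $a_j^*=0$. Raising $a_j$ adds a nonnegative term inside the square and gives no information on the other signs. As $(x+y)^2\ge x^2+y^2$ for $x,y\ge0$, $B$ rises by at least the Bayes risk of group $j$ alone, which is positive. So all $c_j^*>0$. Now suppose $a_j^*=0$. Then $U$ does not depend on $y_j$ and $\partial_{a_j}B=0$. Since $\sigma_j>0$, raising $a_j$ again raises $B$. So $a_j^*>0$.

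Let $v_j=-\partial_{a_j}B/\partial_{c_j}B$ at $(a^*,c^*)$. It is positive by Lemma \ref{lem:grad}. Optimality gives $v_j\le p_j\omega_j'(a_j^*-)$, and also $v_j\ge p_j\omega_j'(a_j^*+)$ if $a_j^*<2$. Set $w_j=v_j$ if $a_j^*<2$, and $w_j=p_j\omega_j'(2-)$ otherwise. Define $\kappa_j$ by $c_j^*=w_j(a_j^*+\kappa_j)$. Stationarity holds because $\partial_jR(a^*)=\partial_{a_j}B+w_j\partial_{c_j}B$. As $w_j$ is a supergradient of $p_j\omega_j$ at $a_j^*$, we have $w_j\le p_j\sigma_j$ and $p_j\omega_j(x)\le w_j(x+\kappa_j)$ for all $x\ge0$. Taking $x=0$ gives $\kappa_j\ge0$, and $x=1$ gives the stated bound.

The last step is the separation argument of \citet{Donoho94}. The set $\Theta_j$ is disjoint from the open convex set $\{p_j\theta_t>w_j(\|\theta_e\|_j+\kappa_j)\}$. The latter contains points above every $\theta_e$, so a separating hyperplane is not vertical. Hence there is $\nu$ with $\|\nu\|_j\le1$ and $p_j\theta_t\le w_j(\langle\nu,\theta_e\rangle_j+\kappa_j)$ on $\Theta_j$. At $\vartheta_j^*$ this reads $a_j^*\le\langle\nu,\vartheta^*_{e,j}\rangle_j$. It forces $\|\vartheta^*_{e,j}\|_j=a_j^*$ and $\nu=\vartheta^*_{e,j}/a_j^*$. \qed

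\subsection*{Proof of Theorem \ref{thm:main}}

Take $\eta_0$ from Theorem \ref{thm:verify} and $(w,\kappa)$ from Lemma \ref{lem:3}. Then $\max_jw_j/\sum_jw_j(1+\kappa_j)\le\eta$. Given $\theta\in\Theta$, let $\epsilon_j\in\{-1,1\}$ be the sign of $\theta_{t,j}$, and put $\mu_j=\epsilon_j\E_\theta\hat t_j$. By \eqref{eq:support} and centrosymmetry, $0\le p_j|\theta_{t,j}|\le w_j(\mu_j+\kappa_j)$. The symmetries of $U$ and Theorem \ref{thm:verify} give
\[
4R_{sq}(\hat\delta^*,\theta)=\E_\mu\Bigl[\Bigl(\sum_jp_j|\theta_{t,j}|\ell_j\Bigr)^2\Bigr]\le R(\mu)\le R(a^*)=B(a^*,c^*).
\]
By Lemma \ref{lem:2}, every other rule has risk above $B(a^*,c^*)/4$ at some vertex, and this value is the Bayes risk of the uniform prior. \qed

\subsection*{Proof of Corollary \ref{cor:1}}

(i) We have $\Lambda_{-j}\ge\sum_{l\ne j}c_l^*(1-|m_l|)>0$, and this bound does not involve $y_j$. By Lemma \ref{lem:1}(ii), $|U_j|=1$ once $|y_j|$ is large. Where $|U_j|<1$, it is proportional to $\Lambda$, which is strictly decreasing in $|y_i|$ by \eqref{eq:root}.

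(ii) Here $w_j=p_j\sigma_j$, $\kappa_j=k_j/\sigma_j$ and $\hat t_j=\hat\theta_{e,j}/\sigma_j$. Apply Lemma \ref{lem:types}(ii) and (iii). Type T requires $\varkappa=\Phi(-\alpha)/\phi(\alpha)-\alpha<\sqrt{\pi/2}$. Type L requires $\varkappa=1/\psi(\beta)\ge\sqrt{\pi/2}$, with equality only for $\beta=\infty$. Put $b=1/\beta$.

(iii) All groups are of type T with $\alpha\phi(\alpha)=\Phi(-\alpha)$, so $\alpha$ maximises the log-concave function $x\Phi(-x)$. By Lemma \ref{lem:types}(ii), $B(a^*,c^*)\sim(\sum_jc_j^*r_j)^2\to\{2\sigma\alpha\Phi(-\alpha)\}^2$. \qed

\section{Additional technical results}\label{app:B}

We use the notation of \eqref{eq:R} and write $Y=\mu+Z$ with $Z\sim N(0,I_J)$. Two standard facts are used. A convolution of log-concave functions is log-concave \citep{Prekopa73}. For Lipschitz $f$, the Gaussian Poincar\'e inequality states that $\Var f(Z)\le\E|\nabla f(Z)|^2$.

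\begin{thm}\label{thm:verify}
There is an absolute constant $\eta_0>0$ such that the following holds. Let $(a,w,\kappa)$ be stationary, and let $J=1$ or $\max_jw_j\le\eta_0\sum_jw_j(1+\kappa_j)$. Then $R(\mu)\le R(a)$ whenever $\mu_j\ge-\kappa_j$ for all $j$.
\end{thm}
\begin{proof}
Let $J=1$. Then $\ell^2=4(1+e^{2aY})^{-2}$ is log-concave in $Y$, so $R$ is log-concave on $(-\kappa,\infty)$. Differentiation gives
\[
(\log R)'(a)=\frac2{a+\kappa}-2a\,\frac{\int\sech^3(ay)\phi(y)\,dy}{\int\sech(ay)\phi(y)\,dy}\le\frac2a-a.
\]
The bound holds because $\sech^2(ay)$ and $\phi(y)$ both decrease in $|y|$, so the ratio is at least $\int\sech^3/\int\sech=\frac12$. Stationarity now forces $a<2$ and $R'(a)=0$. Hence $a$ maximises $R$.

Suppose that no $\eta_0$ works for general $J$. Then there is a sequence of stationary triples with
\begin{equation}\label{eq:seq}
\max_jw_j\Big/\sum_jw_j(1+\kappa_j)\to0,
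\end{equation}
each violating the conclusion. For each, let $\mu$ maximise $R$ over a compact box $\prod_j[-\kappa_j,T]$ that contains $a$ and a violating point. By Lemma \ref{lem:each}, $\max_j|\mu_j-a_j|/(a_j+\kappa_j)\to0$. By Lemma \ref{lem:hess}, $R$ is eventually concave on the segment from $a$ to $\mu$. By Lemma \ref{lem:types}(iv), eventually $\nabla R(a)=0$. So $R(\mu)\le R(a)$, a contradiction.
\end{proof}

\begin{lem}\label{lem:grad}
Let all $a_l,c_l>0$ and $S=\sum_lc_l\ell_l$. Then
\[
-\tfrac12\E_a[Z_jS^2]=c_j\E_a[\Lambda\,\partial_jU_j]+e_j>0,\qquad\text{where }0\le e_j\le2a_jc_j^2\E_a|U_j|.
\]
\end{lem}
\begin{proof}
Integration by parts turns the left side into $\sum_ic_i\E_a[S\partial_jU_i]$. Condition on $|Y_1|,\dots,|Y_J|$. The signs $s_l=\sgn Y_l$ are then independent with means $|m_l|$, and $S=\Lambda-\sum_lc_l|U_l|(s_l-|m_l|)$. As $\partial_jU_j$ is even in every coordinate, the term $i=j$ equals $c_j\E_a[\Lambda\partial_jU_j]>0$.

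For $i\ne j$ we have $\partial_jU_i=s_is_j\,\partial|U_i|/\partial|y_j|$, which vanishes almost everywhere on $\{|U_i|=1\}$. The conditional mean of $Ss_is_j$ is
\[
\Lambda|m_im_j|-c_i|U_i|(1-m_i^2)|m_j|-c_j|U_j|(1-m_j^2)|m_i|,
\]
and its first two terms cancel on $\{|U_i|<1\}$. The terms $i\ne j$ thus add up to
\[
e_j=c_j\E_a\bigl[|U_j|(1-m_j^2)\,\partial\Lambda_{-j}/\partial|y_j|\bigr].
\]
The derivative is nonnegative. It is at most $2a_jc_j$, because $\Lambda_{-j}=\Lambda-c_j+h_j(y_j,\Lambda)$, $\Lambda$ decreases in $|y_j|$, and $h_j$ is nondecreasing in $\lambda$ and $2a_jc_j$-Lipschitz in $y_j$.
\end{proof}

\paragraph{Conventions.}
The remaining lemmas concern a sequence of stationary triples satisfying \eqref{eq:seq}. We suppress the sequence index. Both $J$ and the group labels may vary along the sequence. Rescaling $w$ leaves $U$ unchanged, so we normalise $C=1$. The letter $M$ and the sign $\lesssim$ denote constants that do not vary along the sequence. To prove that a quantity is $o(1)$ uniformly in the labels, it suffices to treat an arbitrary choice of labels and to pass freely to subsequences. Put
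\[
\beta_j=\frac{a_j}{c_j},\qquad\bar\lambda=\E_a\Lambda,\qquad r_j=1-\E_au_j(Y_j,\bar\lambda),
\]
and assume, after passing to a subsequence, that $\bar\lambda\to\lambda_*$. Given $\mu$, put
\[
\xi_j=\frac{\mu_j-a_j}{a_j+\kappa_j},\qquad c_j'=w_j(\mu_j+\kappa_j)=c_j(1+\xi_j),\qquad n_j=\tanh(\mu_jY_j).
\]
For $0<\lambda\le1$ the definitions give
\begin{gather}
|\partial_yu_j|\le3\beta_j,\qquad|\partial_yh_j|\le2a_jc_j,\label{eq:lip}\\
|u_j(y,\lambda)|<1\ \text{ if }|y|<\frac1{2\beta_j},\qquad|u_j(y,\lambda)|=1\ \text{ if }|y|\ge\frac1{\lambda\beta_j}.\label{eq:clip}
\end{gather}
Here we used $\cosh x\le1+|\sinh x|$, and $\sinh x\le2x$ on $[0,1]$. As functions of $\lambda$, both $u_j$ and $h_j$ are proportional to $\lambda$ up to the \emph{kink} $\lambda_j^\dagger=2c_j/|\sinh2z_j|$ and constant beyond it.

Finally, let $\psi(\beta)=\E[Z_1\clip(\beta Z_1)]=\beta\{2\Phi(1/\beta)-1\}$, reading $\clip(\infty\cdot y)$ as $\sgn y$. The function $\psi$ increases strictly from $0$ to $\sqrt{2/\pi}$, and $\psi(\beta)/\beta$ decreases from $1$.

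\begin{lem}\label{lem:types}\quad
\begin{itemize}
\item[(i)] Uniformly in $j$, $w_j(1+\kappa_j)\lesssim c_j$ and $a_jc_j\le2\min(a_j,c_j)\lesssim w_j$. Also $\sum_jw_j^2\to0$.
\item[(ii)] $\sup_\mu\Var_\mu\Lambda\to0$, $\lambda_*>0$, $1\lesssim r_j\le1$, $\sum_jc_jr_j\to\lambda_*$ and $R(a)\to\lambda_*^2$.
\item[(iii)] Every sequence of labels $j$ has a subsequence of one of three types.
\begin{itemize}
\item[T:] $a_j\to\alpha>0$, $\kappa_j\to\varkappa<\infty$, $\beta_j\to\infty$, $r_j\to2\Phi(-\alpha)$, and $(\alpha+\varkappa)\phi(\alpha)=\Phi(-\alpha)$. In particular $\alpha(\alpha+\varkappa)<1$.
\item[L:] $a_j\to0$, $\kappa_j\to\varkappa<\infty$, $\bar\lambda\beta_j\to\beta\in(0,\infty]$, $r_j\to1$, and $\varkappa\psi(\beta)=1$.
\item[W:] $\kappa_j\to\infty$, $a_j\lesssim w_j$, $\bar\lambda\beta_j\kappa_j\to1$, and $r_j\to1$.
\end{itemize}
For types T and L, $c_j\to0$, and $u_j(y,s\bar\lambda)$ tends to $\sgn y$ and $\clip(s\beta y)$ respectively, for every $s>0$.
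\item[(iv)] Eventually $\nabla R(a)=0$. Moreover $\max_jw_j/a_j\le\lambda_*+o(1)$, so that $1/\beta_j\lesssim a_j+\kappa_j$.
\item[(v)] If $\xi_j\to0$, then $1-\E_\mu u_j(Y_j,\bar\lambda)$ and $(\mu_j+\kappa_j)\E_\mu[Z_ju_j(Y_j,\bar\lambda)]$ are both $r_j+o(1)$. Also, for every $\varepsilon>0$,
\begin{equation}\label{eq:flat}
\sup_{\varepsilon\le\lambda\le1}\bigl\{c_j|u_j(Y_j,\lambda)|+|n_j\partial_\lambda u_j(Y_j,\lambda)|\bigr\}\to0\quad\text{in probability.}
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
In parts (i)--(iv), expectations are at $\mu=a$ and $S=S_a$. By Lemma \ref{lem:grad},
\begin{equation}\label{eq:foc}
\tfrac12\partial_jR(a)=w_j\E[S\ell_j]-c_j\E[\Lambda\partial_jU_j]-e_j.
\end{equation}

(i) Let $\underline\Lambda=c_j(1-\tanh2)+\sum_{l\ne j}c_l(1-|m_l|)$. It is independent of $Y_j$, at most $1$, and has mean $\gtrsim1$. Averaging over the other signs gives
\[
4\ge\E[S\ell_j]=\E[(\Lambda_{-j}+c_j\ell_j)\ell_j]\ge\E[\underline\Lambda\one\{Y_j<0\}]\gtrsim1.
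\]
Since $U_j$ is monotone in $y_j$, $\E[\Lambda\partial_jU_j]\le2\phi(0)$. Also $e_j\le4c_j$. If $a_j<2$, \eqref{eq:foc} vanishes, and so $w_j\lesssim c_j$. Thus $a_j+\kappa_j\gtrsim1$ in every case, which gives the first bound. With \eqref{eq:seq} it yields $\sum_jw_j^2\lesssim\max_jw_j\to0$.

On $|y_j|\le1$ we have $\Lambda\ge\underline\Lambda$, and the density of $Y_j$ is at least $\phi(3)$. At $y_j=1$ we have $c_jU_j\ge\min(c_j,\underline\Lambda a_j)\ge\underline\Lambda\min(a_j,c_j)$. Hence $c_j\E[\Lambda\partial_jU_j]\gtrsim\min(a_j,c_j)$. As \eqref{eq:foc} is nonnegative, $\min(a_j,c_j)\lesssim w_j$.

(ii) The Poincar\'e inequality gives $\Var_\mu\Lambda\le4\sum_ja_j^2c_j^2\to0$. The bounds on $\lambda_*$ and $r_j$ follow from $0<a_j\le2$. Conditioning on absolute values and using Lemma \ref{lem:1}(ii),
\[
\E(S-\Lambda)^2\le\sum_jc_j^2\E|U_j|\lesssim\sum_jc_j\min(a_j,c_j)\to0.
\]
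So $S\to\lambda_*$ in $L^2$. Finally $|U_j-u_j(Y_j,\bar\lambda)|\le|u_j(Y_j,\bar\lambda)|\,|\Lambda/\bar\lambda-1|$, which gives $\E S=\sum_jc_jr_j+o(1)$.

(iii) Let $a_j$, $\kappa_j$ and $\bar\lambda\beta_j$ converge in $[0,\infty]$. If $\kappa_j$ is bounded, then $c_j\to0$. If $\kappa_j\to\infty$, then (i) gives $a_j\lesssim w_j$ and $\beta_j\lesssim1/\kappa_j$. In both cases $(a_j+\kappa_j)|u_j(y,\lambda)|\lesssim1+|y|$, so $e_j=o(w_j)$. Substituting $\E[\Lambda\partial_jU_j]=\E[Z_j\Lambda U_j]-\E[U_j\partial_j\Lambda]$ in \eqref{eq:foc} gives
\[
\frac{\partial_jR(a)}{2\bar\lambda w_j}=r_j-(a_j+\kappa_j)\E[Z_ju_j(Y_j,\bar\lambda)]+o(1).
\]
By dominated convergence, the right side is, up to $o(1)$, equal to
\[
2\Phi(-\alpha)-2(\alpha+\varkappa)\phi(\alpha),\qquad1-\varkappa\psi(\beta),\qquad1-\bar\lambda\beta_j\kappa_j
\]
in the three cases. In the first, nonnegativity and $\alpha\Phi(-\alpha)<\phi(\alpha)$ imply $\alpha(\alpha+\varkappa)<1$. So eventually $a_j<2$ in every case, the derivative is zero, and the stated equations follow.

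(iv) The first claim was just shown. The ratio $w_j/a_j=1/\{\beta_j(a_j+\kappa_j)\}$ tends to $0$, $\lambda_*\psi(\beta)/\beta$ or $\lambda_*$, according to the type.

(v) The first claims follow by dominated convergence as in (iii). For type W we use $\mu_j=o(\kappa_j)$ and $a_j\mu_j\to0$, which give $(\mu_j+\kappa_j)\{u_j(Y_j,\bar\lambda)-u_j(\mu_j,\bar\lambda)\}\to Z_j$. Now consider \eqref{eq:flat}. For type T, $c_j\to0$ and $\lambda_j^\dagger\to0$. For type L, $c_j\to0$ and $n_j\to0$. For type W, $|u_j|\le3\beta_j|Y_j|\to0$.
\end{proof}

For the next lemma, let $\tilde\lambda=\E_\mu\Lambda$ and $\tilde u_j=u_j(Y_j,\tilde\lambda)$, and define
\[
\rho_j=(1+\xi_j)\E_\mu[1-\tilde u_j]/r_j,\qquad\gamma_j=\E_\mu[1-m_j\tilde u_j]/r_j.
\]
These measure the true regret and the posterior regret of group $j$, relative to their values at $a$.

\begin{lem}\label{lem:global}
Suppose $\mu\ge-\kappa$ and $R(\mu)\ge R(a)$ along the sequence. Then $\sum_jc_j\min(|\xi_j|,1)\to0$, and $\Lambda$ and $S_\mu$ tend to $\lambda_*$ in every $L^p$, $p<\infty$. Moreover, $\limsup\rho_j<1$ along any labels for which $|\xi_j|$ stays away from zero.
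\end{lem}
\begin{proof}
Pass to a subsequence on which $\tilde\lambda\to s\lambda_*$. Then $\Lambda\to s\lambda_*$ in probability.

\emph{Step 1: $s>0$.} If $Y_j>0$ and $U_j<1$, then $a_jY_j\le\frac12\sinh2z_j=c_jU_j/\Lambda$ and $U_j(1-U_j)\le\frac12(1-U_j^2)\le\frac12(1-m_jU_j)$. Summing gives $\sum_ja_jY_j^+\ell_j\le\frac12$. Since $\mu_j=Y_j-Z_j$, Lemma \ref{lem:types}(i) and (iv) imply
\begin{equation}\label{eq:Sbound}
0\le S_\mu\le\tfrac12\lambda_*+o(1)+M\sum_jc_j(1+|Z_j|)\ell_j.
\end{equation}
So $S_\mu$ is bounded in every $L^p$.

If $Y_j\ge0$, then $\ell_j\le1-m_jU_j$. If $Y_j<0$, then $|Y_j|\le\kappa_j+|Z_j|$, and $a_j\kappa_j\lesssim1$ gives $1-m_jU_j\gtrsim e^{-4|Z_j|}$. For any $T>0$, the sum in \eqref{eq:Sbound} is therefore at most
\[
M(1+T)e^{4T}\Lambda+2\sum_jc_j(1+|Z_j|)\one\{|Z_j|>T\}.
\]
If $s=0$, that sum tends to zero in probability. Then $\limsup R(\mu)\le\lambda_*^2/4$, which contradicts $R(a)\to\lambda_*^2$.

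\emph{Step 2: concentration of $S_\mu$.} By \eqref{eq:clip} and Lemma \ref{lem:types}(i) and (iv), for $0<\lambda\le1$,
\begin{equation}\label{eq:far}
(1+\xi_j)\one\{u_j(Y_j,\lambda)<1\}\lesssim(1+|Z_j|)/\lambda,\qquad c_j'|\partial_\lambda u_j|\lesssim c_j(1+|Z_j|)/\lambda^2.
\end{equation}
So the $\rho_j$ are bounded, and $S_\mu-\sum_jc_j'(1-\tilde u_j)\to0$ in probability. The summands are independent. The variance of the $j$th is $\lesssim c_j^2$ by \eqref{eq:far}. It is also $\lesssim c_j^2\beta_j^2=a_j^2$, by the Poincar\'e inequality, \eqref{eq:lip} and \eqref{eq:far}. Hence it is $\lesssim w_j^2$, and $S_\mu-\sum_jc_jr_j\rho_j\to0$ in every $L^p$. With the weights $\pi_j=c_jr_j/\sum_lc_lr_l$, we obtain
\begin{equation}\label{eq:avg}
\liminf\sum_j\pi_j\rho_j\ge1,\qquad\sum_j\pi_j\gamma_j\to s.
\end{equation}
The second limit comes from $\Lambda=\sum_jc_j(1-m_jU_j)$.

\emph{Step 3: the key inequality.} Take labels of one type along which $\rho_j\to\rho$, $\gamma_j\to\gamma$ and $\xi_j\to\xi\in[-1,\infty]$. We claim that
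\begin{equation}\label{eq:key}
\rho\le s+\frac\gamma s-\gamma,\qquad\text{with equality only if }s=1\text{ and }\xi=0.
\end{equation}
With $d=1-s$, the right side equals $1+d(\gamma-s)/s$.

If $\xi=\infty$, then $\rho=0$ by \eqref{eq:far}. Also $\gamma\le1$, because $r_j\to1$ for types L and W, while $\gamma=0$ for type T. The right side of \eqref{eq:key} is then at least $\min(s,1)>0$. From now on let $\xi$ be finite.

\emph{Type T.} Let $\mu_j\to y$. Then
\[
\rho=\rho(y)=\frac{(y+\varkappa)\Phi(-y)}{(\alpha+\varkappa)\Phi(-\alpha)},\qquad\gamma=\gamma(y)=\frac{\E[1-\tanh(\alpha|y+Z_1|)]}{2\Phi(-\alpha)}.
\]
Suppose $y\ge0$. Conditioning on $|y+Z_1|$ shows that $2\Phi(-y)=\E[1-\tanh(y|y+Z_1|)]$. Since $\gamma(y)$ decreases in $y$ and $\gamma(\alpha)=1$,
\begin{equation}\label{eq:between}
\gamma(y)\text{ lies between }1\text{ and }e^{-x}:=\Phi(-y)/\Phi(-\alpha).
\end{equation}
Log-concavity of $\Phi$ and the equation for $\alpha$ give $x\ge\xi$. The function $2\sqrt\gamma-\gamma$ increases up to $\gamma=1$ and then decreases. Therefore
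\[
\rho\le(1+x)e^{-x}\le2e^{-x/2}-e^{-x}\le2\sqrt\gamma-\gamma\le s+\frac\gamma s-\gamma.
\]
Equality throughout requires $x=0$, and then $\xi=0$, $\gamma=1$ and $s=1$. If $y<0$, then $\gamma(y)=\gamma(|y|)$. Moreover $\rho(y)<\rho(|y|)$, since this is equivalent to $\varkappa\{2\Phi(|y|)-1\}<|y|$ and $\varkappa<\sqrt{\pi/2}$. So \eqref{eq:key} is strict.

\emph{Type L.} Here $\gamma=1$, so the right side of \eqref{eq:key} is $1+d^2/s$. We have $\rho=(1+\xi)q(\xi)$, where $q(\xi)=\E[1-\clip\{s\beta(\varkappa\xi+Z_1)\}]$. The function $q$ is log-concave, $q(0)=1$, and $|q'|$ is largest at $0$. Also $-q'(0)=\psi(s\beta)/\psi(\beta)$ lies between $1$ and $s$. Hence
\[
\rho\le(1+\xi)e^{-\min(s,1)\xi}\quad(\xi\ge0),\qquad\rho\le(1+\xi)\{1-\max(s,1)\xi\}\quad(\xi\le0).
\]
The first bound is at most $1$ for $s\ge1$, and at most $e^{-d}/s\le1+d^2/(2s)$ for $s<1$. The second is at most $1+d^2/(4s)$. If $s=1$, both are below $1$ unless $\xi=0$.

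\emph{Type W.} Along a subsequence $a_j\kappa_j\to v$. Here $v=\lim c_j/\bar\lambda\le1$ by Lemma \ref{lem:types}(ii). In probability,
\[
m_j\to m:=\tanh(v\xi),\qquad\tilde u_j\to u:=\clip\Bigl(\frac{s\sinh2v\xi}{2v}\Bigr),
\]
where the ratio means $s\xi$ if $v=0$. Lemma \ref{lem:1}(ii) gives $0\le mu\le u^2$. We have $\rho=(1+\xi)(1-u)$ and $\gamma=1-mu$. So we must show that
\[
\Psi:=s(\rho-1)+d\,mu-d^2<0\quad\text{unless }d=\xi=0.
\]
Let $\xi\ge0$. Either $u=1$ or $\xi\le u/s$, and in both cases $s(\rho-1)\le du-u^2$. If $d\le0$, then $\Psi\le-u^2-d^2$. If $0<d<1$, then
\[
\Psi\le du-u^2+du^2-d^2=-(u-d)^2-du(1-u)<0.
\]
Let $\xi=-x$ with $0<x\le1$. On this range $\sinh2x\le2x(1+x^2)$, so $|u|\le sx(1+x^2)$ and $mu\le2sx$. Since $(1-x)(1+x^2)\le1-\frac34x$, we get $\rho-1\le-dx-\frac34sx^2$. For either sign of $d$ it follows that
\[
\Psi\le|d|sx-\tfrac34(sx)^2-d^2<0.
\]
This completes the proof of \eqref{eq:key}.

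\emph{Step 4: averaging.} Put $\Gamma_j=s+\gamma_j/s-\gamma_j-\rho_j$. By \eqref{eq:avg}, $\limsup\sum_j\pi_j\Gamma_j\le0$. By \eqref{eq:key}, $\liminf\min_j\Gamma_j\ge0$, with strict inequality if $s\ne1$. Hence $s=1$, $\Gamma_j=1-\rho_j$ and $\sum_j\pi_j\rho_j\to1$. For each $\varepsilon>0$, \eqref{eq:key} also shows that $\Gamma_j$ is eventually bounded below by a positive constant on $\{j:|\xi_j|\ge\varepsilon\}$. The total weight of that set must therefore vanish.
\end{proof}

The last two lemmas use a leave-out argument, in which one or two groups are set aside and we average over the signs of the other signals. Given $|Y_l|$, the sign of $Y_l$ has mean $\tanh(\mu_l|Y_l|)$, and $\Lambda$ depends only on absolute values. So the contribution of the remaining groups to $S_\mu$ has conditional mean $A_0(\Lambda)$ and conditional variance $V(\Lambda)$, where
\[
A_0(\lambda)=\sum_lc_l'\{1-n_lu_l(Y_l,\lambda)\},\qquad V(\lambda)=\sum_lc_l'^2(1-n_l^2)u_l(Y_l,\lambda)^2,
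\]
and the sums run over the remaining groups.

\begin{lem}\label{lem:each}
If $\mu$ maximises $R$ over a box $\prod_j[-\kappa_j,T]$ containing $a$, then $\max_j|\xi_j|\to0$.
\end{lem}
\begin{proof}
Suppose $|\xi_j|$ stays away from zero along some labels. By Lemma \ref{lem:global}, $c_j\to0$ and $\limsup\rho_j<1$. Let $\mu^0$ be $\mu$ with $\mu_j$ replaced by $a_j$, and let $\Lambda^0$ and $\ell_j^0$ be computed from $\mu^0+Z$. Then $|\Lambda-\Lambda^0|\le c_j$. Setting group $j$ aside,
\[
R(\mu)=\E[(A_0(\Lambda)+c_j'\ell_j)^2+V(\Lambda)],\qquad R(\mu^0)=\E[(A_0(\Lambda^0)+c_j\ell_j^0)^2+V(\Lambda^0)].
\]
By Lemma \ref{lem:global} there is a set $\mathcal N$ of groups with $\max_{l\in\mathcal N}|\xi_l|\to0$ and $\sum_{l\in\mathcal N}c_l\to1$. On it, $a_l|\mu_l|\lesssim1$. Lemma \ref{lem:1}(iii) and Jensen's inequality then bound $1/\Lambda$ and $1/\Lambda^0$ in every $L^p$.

Consider the $l$th terms of $A_0'$ and $V'$, maximised in absolute value over $\lambda$ between $\Lambda$ and $\Lambda^0$. Their $L^p$ norms are $\lesssim c_l$ by \eqref{eq:far}. They are $o(c_l)$ uniformly on $\mathcal N$ by \eqref{eq:flat}. Thus $A_0(\Lambda)-A_0(\Lambda^0)$ and $V(\Lambda)-V(\Lambda^0)$ are $o(c_j)$ in $L^p$. Next, $c_j'\ell_j$ is $O(c_j)$ in $L^p$, with mean $c_j\{r_j\rho_j+o(1)\}$, by \eqref{eq:far}. Finally, $A_0(\Lambda)\to\lambda_*$ in $L^p$, being a conditional mean of $S_\mu-c_j'\ell_j$. Therefore
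\[
R(\mu)-R(\mu^0)=2\lambda_*c_jr_j(\rho_j-1)+o(c_j)<0
\]
eventually. This contradicts the choice of $\mu$.
\end{proof}

\begin{lem}\label{lem:hess}
If $\max_l|\xi_l|\to0$, then $\nabla^2R(\mu)$ is eventually negative definite.
\end{lem}
\begin{proof}
Write $S=S_\mu$ and $\E=\E_\mu$. Differentiating the Gaussian density gives
\begin{equation}\label{eq:H}
\begin{split}
\tfrac12\partial_i\partial_jR={}&\tfrac12\E[(Z_iZ_j-\one\{i=j\})S^2]+w_j\E[Z_iS\ell_j]\\
&+w_i\E[Z_jS\ell_i]+w_iw_j\E[\ell_i\ell_j].
\end{split}
\end{equation}
Fix labels $i,j$, possibly equal, each of a definite type, with $w_i\le w_j$. Set them aside.

\emph{Step 1: notation.} Let $\Omega=\exp(|Z_i|+|Z_j|+\sum_lc_l|Z_l|)$. Each of its moments is bounded. Write $X=\bO(\varepsilon)$ if $|X|\le M\Omega^M\varepsilon$ for some $M$. Write $X=\so(\varepsilon)$ if $\E[\Omega^M|X|]=o(\varepsilon)$ for every $M$. An $\bO(1)$ variable that tends to zero in probability is $\so(1)$, and $\bO(\varepsilon)\,\so(\varepsilon')=\so(\varepsilon\varepsilon')$.

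To \emph{freeze} $l\in\{i,j\}$ is to replace $Y_l$ by $y_l^\circ$, where $y_l^\circ=\mu_l$ for type W and $y_l^\circ=0$ otherwise. By \eqref{eq:clip}, a frozen group eventually has no kink in $(0,1]$. Let $\Lambda^\circ$ be the value of $\Lambda$ with both groups frozen. Let $\mathcal I$ be the smallest interval containing all values of $\Lambda$ obtained when each $Y_l$, $l\in\{i,j\}$, is kept, frozen, or replaced by $\mu_l-Z_l$. We have $a_l|\mu_l|\lesssim1$ and $a_lc_l\lesssim w_l$ for all $l$. So Lemma \ref{lem:1}(iii) and Jensen's inequality give
\[
\min\mathcal I\gtrsim\Omega^{-4},\qquad\mathcal I\subseteq[\Lambda^\circ-\Delta,\Lambda^\circ+\Delta],\qquad\Delta:=Mw_j(1+|Z_i|+|Z_j|).
\]
Also $|\E\Lambda-\bar\lambda|\le\sum_l2a_lc_l|\mu_l-a_l|\lesssim\max_l|\xi_l|$. Hence $\mathcal I$ shrinks to $\lambda_*$ in probability.

Define
\begin{align*}
A(\lambda)&=A_0(\lambda)+\sum_{l\in\{i,j\}}c_l'\{1-u_l(y_l^\circ,\lambda)\},\qquad H=A^2+V,\\
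P(\lambda)&=\lambda+\sum_{l\notin\{i,j\}}h_l(Y_l,\lambda)+\sum_{l\in\{i,j\}}h_l(y_l^\circ,\lambda).
\end{align*}
These functions do not depend on $Z_i$ or $Z_j$. For $l\in\{i,j\}$ define
\[
f_l(\lambda)=(\mu_l+\kappa_l)\{u_l(Y_l,\lambda)-u_l(y_l^\circ,\lambda)\},\qquad g_l(\lambda)=\frac{h_l(Y_l,\lambda)-h_l(y_l^\circ,\lambda)}{w_l}.
\]
With sums over $l\in\{i,j\}$, the conditional mean of $S$ is $(A-\sum w_lf_l)(\Lambda)$, its conditional variance is $V(\Lambda)$, and
\begin{equation}\label{eq:P}
P(\Lambda)+\sum w_lg_l(\Lambda)=1.
\end{equation}
On $(0,1]$, the functions $f_l,g_l,\lambda f_l',\lambda g_l'$ are $\lesssim1+|Z_l|$ in absolute value. This is clear for bounded $\kappa_l$. For type W, the bounds on $f_l,g_l$ follow from \eqref{eq:lip}. Below the kink, $\lambda f_l'=f_l$ and $\lambda g_l'=g_l$. Above it, both are $\lesssim\kappa_l$, and \eqref{eq:clip} forces $\kappa_l\lesssim|Z_l|$.

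\emph{Step 2: first derivatives of $A,V,P$.} We have $\lambda\partial_\lambda u_l=u_l$ below the kink, and $\partial_\lambda h_l\le(c_lu_l/\lambda)^2$. For frozen groups $u_l(y_l^\circ,\lambda)\to0$. So $A',V',P'$ are $\bO(1)$ on $\mathcal I$, and by \eqref{eq:flat}
\begin{equation}\label{eq:first}
\sup_{\mathcal I}\bigl(|A-\bar\lambda|+V+|A'|+|V'|+|P'-1|\bigr)=\so(1).
\end{equation}
For the first term, note that $A(\bar\lambda)$ is a sum of independent variables. By Lemma \ref{lem:types}(v), its mean is $\sum_lc_lr_l+o(1)$ and its variance is $o(1)$.

\emph{Step 3: the kinks of the other groups.} We show that the oscillations over $\mathcal I$ satisfy
\begin{equation}\label{eq:osc}
\osc A'+\osc V'+\osc P'=\so(w_j).
\end{equation}
Between kinks, $A'$ and $P'$ are constant and $V''=V'/\lambda$, so the smooth part contributes $\so(w_j)$. At $\lambda_l^\dagger$ the jumps are at most $Mc_l(|n_l|+c_l)/\lambda_l^{\dagger2}$. Since $\min\mathcal I\gtrsim\Omega^{-4}$ and $\sum_lc_l=1$, it suffices to show, for every $M$ and uniformly in $l\notin\{i,j\}$, that
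\begin{equation}\label{eq:kink}
\E\bigl[\Omega^M(|n_l|+c_l)\,\lambda_l^{\dagger2}\,\one\{\lambda_l^\dagger\in\mathcal I\}\bigr]=o(w_j).
\end{equation}
Fix all signals except $Y_l=y$. This fixes $\Delta$. For $y>0$ we have $\lambda_l^\dagger=c_l(\coth z_l-\tanh z_l)$, and Lemma \ref{lem:1}(iii) gives
\[
\frac{d}{dy}(\lambda_l^\dagger-\Lambda^\circ)\le-a_lc_l(\csch^2z_l-\sech^2z_l)=-\beta_l\lambda_l^{\dagger2}.
\]
By this and symmetry, $\int\lambda_l^{\dagger2}\one\{|\lambda_l^\dagger-\Lambda^\circ|\le\Delta\}\,dy\le4\Delta/\beta_l$. Moreover $\lambda_l^\dagger\le1$ requires $|y|\ge1/(2\beta_l)$. The left side of \eqref{eq:kink} is thus
\[
\lesssim\frac{w_j}{\beta_l}\sup_{|y|\ge1/(2\beta_l)}\bigl(|\tanh\mu_ly|+c_l\bigr)e^{-(y-\mu_l)^2/4}.
\]
This is $o(w_j)$ for each type of $l$. For T, $\beta_l\to\infty$. For L, $1/\beta_l$ is bounded and $\mu_l,c_l\to0$. For W, $1/\beta_l\sim\lambda_*\kappa_l\to\infty$ and $\mu_l=o(\kappa_l)$. This proves \eqref{eq:osc}.

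For four points $\lambda^{11},\lambda^{01},\lambda^{10},\lambda^{00}$ of $\mathcal I$ and a function $F$, put $\square F=F(\lambda^{11})-F(\lambda^{01})-F(\lambda^{10})+F(\lambda^{00})$. Since $P'\ge1$, we may regard $H$ as a function of $P$, which gives
\[
|\square H|\le\sup_{\mathcal I}|H'/P'|\,|\square P|+\osc(H'/P')\,|P(\lambda^{10})-P(\lambda^{00})|.
\]
By \eqref{eq:first} and \eqref{eq:osc},
\begin{equation}\label{eq:box}
\lambda^{10}-\lambda^{00}=\bO(w_i)\ \text{ and }\ \square P=\bO(w_iw_j)\quad\Longrightarrow\quad\square H=\so(w_iw_j).
\end{equation}

\emph{Step 4: off-diagonal entries.} Let $i\ne j$. Let $\lambda^{11}=\Lambda$ and $\lambda^{00}=\Lambda^\circ$. Let $\lambda^{10}$ be the value with only $j$ frozen, and $\lambda^{01}$ the value with only $i$ frozen. Freezing $l$ changes $\Lambda$ by $\bO(w_l)$. Equation \eqref{eq:P} and its frozen versions give
\[
\square P=-w_i\{g_i(\lambda^{11})-g_i(\lambda^{10})\}-w_j\{g_j(\lambda^{11})-g_j(\lambda^{01})\}=\bO(w_iw_j),
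\]
so \eqref{eq:box} applies. They also give
\begin{equation}\label{eq:shift}
\lambda^{11}-\lambda^{10}=-w_jg_j(\bar\lambda)+\so(w_j),\qquad\lambda^{11}-\lambda^{01}=-w_ig_i(\bar\lambda)+\so(w_i).
\end{equation}
For $l\in\{i,j\}$, the kink $\lambda_l^\dagger$ tends to $0$, to $\lambda_*/(\beta|Z_l|)$ or to $\infty$, according to the type. The limit differs from $\lambda_*$ almost surely. Hence, uniformly on $\mathcal I$, $f_l'$ and $\partial_\lambda u_l$ equal their values at $\bar\lambda$ up to $\so(1)$. Put
\[
D_l=\bar\lambda\E[Z_lf_l'(\bar\lambda)],\qquad G_l=\E[Z_lg_l(\bar\lambda)].
\]
These numbers do not depend on $y_l^\circ$. By Lemma \ref{lem:types}(v), $\E[Z_lf_l(\bar\lambda)]=r_l+o(1)$.

The conditional mean of $S^2$ is $H-2A(w_if_i+w_jf_j)+(w_if_i+w_jf_j)^2$, evaluated at $\lambda^{11}$. In $\E[Z_iZ_jS^2]$ we may subtract from it any term that is free of $Z_i$ or free of $Z_j$. So $H$ may be replaced by $\square H=\so(w_iw_j)$. The term $Af_i$ may be replaced by
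\[
(Af_i)(\lambda^{11})-(Af_i)(\lambda^{10})=-w_j\bar\lambda f_i'(\bar\lambda)g_j(\bar\lambda)+\so(w_j),
\]
and $w_i^2f_i^2$ by a term that is $\bO(w_i^2w_j)$. The same holds with $i$ and $j$ exchanged. By independence of $Z_i$ and $Z_j$,
\[
\tfrac12\E[Z_iZ_jS^2]=w_iw_j\{r_ir_j+D_iG_j+D_jG_i+o(1)\}.
\]
In $\E[Z_iS\ell_j]$ we subtract $(A-w_jf_j)(1-u_j)$ evaluated at $\lambda^{01}$. With \eqref{eq:shift} this gives
\[
\E[Z_iS\ell_j]=w_i\{-r_ir_j+\bar\lambda G_i\E[\partial_\lambda u_j(Y_j,\bar\lambda)]+o(1)\}=-w_i\{r_ir_j+o(1)\},
\]
because $\E[\partial_\lambda u_j]=\E[n_j\partial_\lambda u_j]\to0$ by \eqref{eq:flat}. Finally $\E[\ell_i\ell_j]=r_ir_j+o(1)$. The terms $r_ir_j$ cancel in \eqref{eq:H}, leaving
\begin{equation}\label{eq:off}
\tfrac12\partial_i\partial_jR=w_iw_j\{D_iG_j+D_jG_i+o(1)\}.
\end{equation}

We bound $D_l$ and $G_l$ by type. For T, $D_l\to0$ and $G_l\to-2\Phi(-\alpha)(\alpha+\varkappa)\gamma'(\alpha)$. By \eqref{eq:between}, this limit lies in $[0,2\Phi(-\alpha)]$. For L, $G_l\to0$ and $D_l\to\varkappa\beta\E[Z_1^2\one\{\beta|Z_1|<1\}]$, read as $0$ if $\beta=\infty$. This limit lies in $[0,\varkappa\psi(\beta)]=[0,1]$. For W, $D_l\to1$, and $g_l\to0$ because $a_l\lesssim w_l$ and $a_l\mu_l\to0$. In every case,
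\begin{equation}\label{eq:DG}
|D_l|+|G_l|\le r_l+o(1).
\end{equation}

\emph{Step 5: diagonal entries.} Let $i=j$. We claim that
\begin{equation}\label{eq:diag}
\tfrac12(a_j+\kappa_j)^2\partial_j^2R\le-\bar\lambda c_j\{r_j+o(1)\}.
\end{equation}
For types T and L, \eqref{eq:first} gives $H(\Lambda)-H(\Lambda^\circ)=\so(w_j)$. So \eqref{eq:H} becomes
\[
\tfrac12\partial_j^2R=-\bar\lambda w_j\Bigl\{\E[(Z_j^2-1)f_j(\bar\lambda)]+\frac{2r_j}{a_j+\kappa_j}+o(1)\Bigr\}.
\]
The expectation tends to $0$ for type L, by oddness. For type T it tends to $-2\alpha(\alpha+\varkappa)\phi(\alpha)=-\alpha\lim r_j$. Since $\alpha(\alpha+\varkappa)<1$, \eqref{eq:diag} follows.

For type W we need accuracy $o(w_j/\kappa_j)$. Note that $w_j^2\le w_j/\kappa_j$, because $c_j\le1$. Let the superscripts $\pm$ indicate $Y_j=\mu_j\pm Z_j$. On $\mathcal I$ we have $f_j^\pm=\pm Z_j+\so(1)$ and $g_j^\pm=\so(1)$, so $\Lambda^\pm-\Lambda^\circ=\so(w_j)$. Put $Q^\pm=\{H-2w_jAf_j^\pm+w_j^2(f_j^\pm)^2\}(\Lambda^\pm)$. Then
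\[
\E[(Z_j^2-1)S^2]=\tfrac12\E\bigl[(Z_j^2-1)\{Q^++Q^--2H(\Lambda^\circ)\}\bigr].
\]
The expression in braces is $\bO(w_j)$, so the event $|Z_j|>\sqrt{\kappa_j}$ contributes $o(w_j/\kappa_j)$. On the complement there is no truncation in group $j$, by \eqref{eq:clip}, and
\begin{align*}
f_j^++f_j^-&=(1+\xi_j)\lambda w_j^{-1}\sinh(2a_j\mu_j)\{\cosh(2a_jZ_j)-1\}=\so(w_j),\\
g_j^++g_j^-&=\lambda w_j^{-1}\cosh(2a_j\mu_j)\{\cosh(2a_jZ_j)-1\}=\bO(w_j).
\end{align*}
There, by \eqref{eq:P}, the implication \eqref{eq:box} applies to the points $\Lambda^+,\Lambda^\circ,\Lambda^\circ,\Lambda^-$. The expression in braces is then $2w_j^2Z_j^2+\so(w_j^2)$. Hence
\[
\tfrac12\E[(Z_j^2-1)S^2]=w_j^2+o(w_j/\kappa_j).
\]
Next, the conditional mean of $S\ell_j$ is
\[
A\{1-u_j(y_j^\circ,\cdot)\}-\frac{Af_j}{\mu_j+\kappa_j}-w_jf_j\ell_j,
\]
evaluated at $\Lambda$. The first term differs by $\so(w_j)$ from its value at $\Lambda^\circ$, which is free of $Z_j$. Since $\ell_j\to1$, we get $\E[Z_jS\ell_j]=-\bar\lambda/\kappa_j-w_j+o(1/\kappa_j)$. The terms $w_j^2$ cancel in \eqref{eq:H}, and $\frac12\partial_j^2R=-2\bar\lambda w_j/\kappa_j+o(w_j/\kappa_j)$. This proves \eqref{eq:diag}.

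\emph{Step 6: conclusion.} The labels were arbitrary, so \eqref{eq:off}, \eqref{eq:DG} and \eqref{eq:diag} hold uniformly. For $x\ne0$ put $v_l=(a_l+\kappa_l)x_l$ and $X=\sum_lc_lr_lx_l^2$. Since $r_l\gtrsim1$, we have $(\sum_lc_l|x_l|)^2\le\sum_lc_lx_l^2\lesssim X$. Therefore
\begin{align*}
\tfrac12v'\nabla^2R(\mu)v&\le-\bar\lambda X+2\Bigl(\sum_lc_l|D_lx_l|\Bigr)\Bigl(\sum_lc_l|G_lx_l|\Bigr)+o(1)X\\
&\le-\bar\lambda X+\tfrac12\Bigl(\sum_lc_lr_l|x_l|\Bigr)^2+o(1)X\ \le\ -\{\tfrac12\lambda_*+o(1)\}X.
\end{align*}
The last step uses the Cauchy--Schwarz inequality and $\sum_lc_lr_l\to\lambda_*$. The $o(1)$ terms do not depend on $x$, so the Hessian is eventually negative definite.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Athey and Wager(2021)]{AW21}
Athey, S. and S. Wager (2021): ``Policy learning with observational data,'' \emph{Econometrica}, 89, 133--161.

\bibitem[Donoho(1994)]{Donoho94}
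Donoho, D. L. (1994): ``Statistical estimation and optimal recovery,'' \emph{Annals of Statistics}, 22, 238--270.

\bibitem[Donoho et~al.(1990)]{DLM90}
Donoho, D. L., R. C. Liu, and B. MacGibbon (1990): ``Minimax risk over hyperrectangles, and implications,'' \emph{Annals of Statistics}, 18, 1416--1437.

\bibitem[Hayashi(2008)]{Hayashi08}
Hayashi, T. (2008): ``Regret aversion and opportunity dependence,'' \emph{Journal of Economic Theory}, 139, 242--268.

\bibitem[Ishihara and Kitagawa(2021)]{IK21}
Ishihara, T. and T. Kitagawa (2021): ``Evidence aggregation for treatment choice,'' arXiv:2108.06473.

\bibitem[Kitagawa et~al.(2022)]{KLQ22}
Kitagawa, T., S. Lee, and C. Qiu (2022): ``Treatment choice with nonlinear regret,'' arXiv:2205.08586.

\bibitem[Kitagawa et~al.(2023)]{KLQ23}
Kitagawa, T., S. Lee, and C. Qiu (2023): ``Treatment choice, mean square regret and partial identification,'' \emph{Japanese Economic Review}, 74; arXiv:2310.06242.

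\bibitem[Kitagawa et~al.(2025)]{KLQ25}
Kitagawa, T., S. Lee, and C. Qiu (2025): ``Leave no one undermined: Policy targeting with regret aversion,'' arXiv:2506.16430.

\bibitem[Kitagawa and Tetenov(2018)]{KT18}
Kitagawa, T. and A. Tetenov (2018): ``Who should be treated? Empirical welfare maximization methods for treatment choice,'' \emph{Econometrica}, 86, 591--616.

\bibitem[Manski(2004)]{Manski04}
Manski, C. F. (2004): ``Statistical treatment rules for heterogeneous populations,'' \emph{Econometrica}, 72, 1221--1246.

\bibitem[Manski(2007)]{Manski07}
Manski, C. F. (2007): ``Minimax-regret treatment choice with missing outcome data,'' \emph{Journal of Econometrics}, 139, 105--115.

\bibitem[Montiel Olea et~al.(2026a)]{MQS26a}
Montiel Olea, J. L., C. Qiu, and J. Stoye (2026a): ``Decision theory for treatment choice problems with partial identification,'' \emph{Review of Economic Studies}; arXiv:2312.17623.

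\bibitem[Montiel Olea et~al.(2026b)]{MQS26b}
Montiel Olea, J. L., C. Qiu, and J. Stoye (2026b): ``Local asymptotics for treatment choice with partial identification,'' arXiv:2608.09027.

\bibitem[Pr\'ekopa(1973)]{Prekopa73}
Pr\'ekopa, A. (1973): ``On logarithmic concave measures and functions,'' \emph{Acta Scientiarum Mathematicarum}, 34, 335--343.

\bibitem[Stoye(2009)]{Stoye09}
Stoye, J. (2009): ``Minimax regret treatment choice with finite samples,'' \emph{Journal of Econometrics}, 151, 70--81.

\bibitem[Stoye(2012)]{Stoye12}
Stoye, J. (2012): ``Minimax regret treatment choice with covariates or with limited validity of experiments,'' \emph{Journal of Econometrics}, 166, 138--156.

\bibitem[Yata(2021)]{Yata21}
Yata, K. (2021): ``Optimal decision rules under partial identification,'' arXiv:2111.04926.

\end{thebibliography}

\end{document}
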